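# The Limits of Finite Decomposition for Stochastic Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be pushed through a finite-state function exactly when each target prefix has a finite decomposition into a quotient and a remainder. Snæbjarnarson et al. (2026a) gave a sufficient condition for this and left stochastic transformations open. We determine how far the method extends.

For stochastic transducers, finiteness can depend on cancellation between paths, so no condition on the transition graph characterizes it. We prove that short targets do. If a normalized transducer with $s$ states has a target with an infinite decomposition, it has one of length $O(s^2)$. We construct transducers whose first such target has length $\Omega(s^2)$. Combined with a known zero test, the upper bound decides in polynomial time whether all decompositions are finite. This remains true when weights are normalized separately for each input.

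Approximation is harder to recognize. We ask whether every target prefix probability can be estimated, to any additive error, with a number of model calls independent of the model. This is PSPACE-complete for normalized transducers, and the number of calls can be doubly exponential in the size of the transducer. With per-input normalization, it is undecidable.

## 1 Introduction

Many useful transformations of text are random. A spelling model may replace or drop a letter, and a pronunciation model may choose among several readings of a word. Weighted finite-state transducers are a standard way to express such channels (e.g., Cotterell et al., 2014). Feeding a language model into one defines a new language model, whose prefix probabilities we would like to compute from calls to the original.

Snæbjarnarson et al. (2026a) treat deterministic transformations. They split the source strings that cover a target prefix into a *quotient* and a *remainder*, and they obtain an exact answer when both sets are finite. Their §6 gives a condition on the transducer's states and arcs that ensures this for every target. The condition is not necessary, and they list stochastic maps as future work. The later estimator of Snæbjarnarson et al. (2026b) handles infinite decompositions by sampling, again for deterministic maps.

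Randomness brings two new phenomena. A target's probability can depend on arbitrarily distant source symbols with fading strength, so that it can be approximated although its decomposition is infinite. Distant influences can also cancel exactly, so that a decomposition is finite although individual paths read arbitrarily far.

Our main result concerns how long such cancellation can last before it must last forever. For normalized transducers with $s$ states, the answer is $\Theta(s^2)$ target symbols (Theorems 5.2 and 5.3). The upper bound uses the division-ring embedding that Harju and Karhumäki (1991) introduced for equivalence testing. Inequivalent transducers always differ on a pair of strings of linear length, so the quadratic threshold has no counterpart in that problem.

Reducing all targets to short ones leads to the following classification (§6 and §7).

| Transducer | Is every decomposition finite? | Is every target approximable? |
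|---|---|---|
| Weights sum to one on each input | polynomial time | PSPACE-complete |
| Weights are divided by their total on each input | polynomial time | undecidable |
| Unweighted relation, with precovers as sets | undecidable | same question |

In the first two rows, these properties limit every black-box method. They hold exactly when some algorithm succeeds with a number of calls independent of the source model (Proposition 4.1). Appendix C discusses earlier work.

## 2 Background

**Strings.** Let $\mathcal X$ and $\mathcal Y$ be finite source and target alphabets. We write $\varepsilon$ for the empty string and $\langle x\rangle=x\mathcal X^*$ for the **cylinder** of $x$.

**Language models.** A source model is a distribution $p$ on $\mathcal X^*$, with prefix probabilities $\overrightarrow p(x)=p(\langle x\rangle)$. A **call** at $x$ returns the conditional distribution of the next symbol in $\mathcal X\cup\{\mathrm{EOS}\}$. If $\overrightarrow p(x)=0$, it returns the point mass on EOS.

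**Transducers.** A **signed transducer** with $s$ states consists of an initial row vector $\alpha$, a final column vector $\beta$, and an $s\times s$ matrix $T_{a,b}$ for each label $a{:}b$. Here $a\in\mathcal X\cup\{\varepsilon\}$ and $b\in\mathcal Y\cup\{\varepsilon\}$ are not both empty. Entries are rational and written in binary. The transducer computes $W(x,y)$, the total weight of the paths that scan $x$ and emit $y$. Our constructions may use acyclic $\varepsilon{:}\varepsilon$ arcs, which can be removed without adding states.

The transducer is **stochastic** if its entries are nonnegative and
$$0<Z(x):=\sum_y W(x,y)<\infty\qquad\text{for every }x.$$
It is **normalized** if, in addition, $Z\equiv1$. Both kinds may use lookahead, since paths can guess and later fail. An unweighted transducer for a total function becomes stochastic when given unit weights. In decision problems, the input is promised to be of the stated kind.

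## 3 Stochastically Transduced Language Models

A stochastic transducer maps $x$ to $y$ with probability $W(x,y)/Z(x)$. The **cover function** of a target $y$ is the probability that the output begins with $y$:
$$g_y(x)=\frac1{Z(x)}\sum_{y'}W(x,yy').$$
The transduced model $q$ then has prefix probabilities
$$\overrightarrow q(y)=\sum_x p(x)\,g_y(x).\tag{1}$$
For a deterministic map, $g_y$ is the indicator of the **precover** of $y$, the set of inputs whose image begins with $y$.

## 4 Decomposing the Cover Function

Two examples show how Eq. (1) differs from its deterministic counterpart.

**Example 1 (fading).** Delete each symbol of a binary string independently with probability $1/2$. Then $g_1(x)=\sum_i2^{-i}x_i$. This function is constant on no cylinder, but the first $\ell$ symbols determine it within $2^{-\ell}$.

**Example 2 (cancellation).** Let both alphabets be $\{+1,-1\}$, and keep a sign register, initially $+1$. First skip one input symbol with probability $\theta\in(0,1)$. Then skip $i\ge0$ more with probability $2^{-i-1}$, flipping the register at each of these $i$ skips. Finally, emit the next input symbol times the register, or a fair random sign if the input has run out.

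The expected output is $\sum_{i<|x|}c_ix_{i+1}$, where
$$\sum_ic_iz^i=(1-\theta+\theta z)\sum_i2^{-i-1}(-z)^i=\frac{1-\theta+\theta z}{2+z}.$$
If $\theta=1/3$, this is the constant $1/3$, and the output distribution depends only on the first input symbol. For every other $\theta$, it depends on infinitely many positions. The transition graph is the same in both cases.

**Quotient and remainder.** Let $\mathcal C(y)$ be the set of $x$ such that $g_y$ is a positive constant on $\langle x\rangle$. The **quotient** $\mathcal Q(y)$ consists of the prefix-minimal elements of $\mathcal C(y)$. The **remainder** is $\mathcal R(y)=\{x:g_y(x)>0\}\setminus\mathcal C(y)$. Thus
$$\overrightarrow q(y)=\sum_{x\in\mathcal Q(y)}g_y(x)\overrightarrow p(x)+\sum_{x\in\mathcal R(y)}g_y(x)p(x).$$
For indicators, this is the decomposition of Snæbjarnarson et al. (2026a). It is **finite** if both sets are finite.

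**Lookahead.** For $\delta\ge0$, let $\ell_y(\delta)$ be the least $\ell$ such that
$$|g_y(xz)-g_y(x)|\le\delta\qquad\text{for all }|x|\ge\ell\text{ and all }z,$$
or $\infty$ if there is none.

The decomposition of $y$ is finite exactly when $\ell_y(0)<\infty$. Indeed, no element of $\mathcal Q(y)\cup\mathcal R(y)$ is longer than $\ell_y(0)$. Conversely, if $x$ is longer than all these elements, then $\langle x\rangle$ lies inside $\mathcal C(y)$ or misses the support of $g_y$.

We call $y$ **approximable** if $\ell_y(\delta)<\infty$ for every $\delta>0$. For deterministic maps, this is the same as having a finite decomposition.

**Proposition 4.1.** *Fix a stochastic transducer, a target $y$, and $\delta\ge0$.*

1. *If $\ell_y(\delta)<\infty$, the calls at strings shorter than $\ell_y(\delta)$ determine $\overrightarrow q(y)$ within $\delta$.*
2. *Suppose a randomized algorithm makes a bounded number of calls and, for every source, returns $\overrightarrow q(y)$ within $\delta$ with probability at least $2/3$. Then $\ell_y(2\delta)<\infty$.*

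*Proof.* For (1), these calls determine the law of a source string truncated to length $\ell_y(\delta)$. Return the expectation of $g_y$ under that law.

For (2), consider sources that are point masses. A call then has at most $|\mathcal X|+1$ possible answers, so each setting of the random bits gives a finite decision tree. Choose $\ell$ so that, with probability greater than $2/3$, all calls in this tree are shorter than $\ell$.

If $|x|\ge\ell$, the point masses at $x$ and $xz$ answer all such calls identically. Some setting of the random bits therefore gives the same output on both and is correct on both. Hence $|g_y(xz)-g_y(x)|\le2\delta$. ∎

## 5 Necessary and Sufficient Conditions for Finite Decompositions

We study how the cover function changes when one source symbol is appended. For a normalized transducer, define the **increment** by
$$\Delta(\varepsilon,y)=g_y(\varepsilon),\qquad\Delta(xa,y)=g_y(xa)-g_y(x).$$
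For any other stochastic transducer, clear denominators:
$$\Delta(\varepsilon,y)=0,\qquad\Delta(xa,y)=Z(x)Z(xa)\bigl(g_y(xa)-g_y(x)\bigr).$$
In both cases, $y$ has a finite decomposition if and only if $\Delta(\cdot,y)$ has finite support. For a transducer with $s$ states, put
$$d=\begin{cases}2s+1&\text{if it is normalized,}\\4s^2+3s&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** *A signed transducer for $\Delta$ with at most $d$ states can be built in polynomial time.*

Proof: See §A.1.

**Theorem 5.2 (Short targets suffice).** *For a stochastic transducer, the following are equivalent:*

- *(a) Every target has a finite decomposition.*
- *(b) Every target of length at most $2d^2$ has a finite decomposition.*
- *(c) $\Delta(x,y)=0$ whenever $|x|\ge d(|y|+1)$.*

*If the transducer is normalized, then every target is approximable if and only if every target of length at most $2d^3$ is approximable.*

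Proof: See §§A.2–A.4.

The proof treats the transducer as a linear system whose time parameter is the target length. Cancellation can delay the moment at which a dependence on distant input becomes visible. We bound this delay by the dimension of an auxiliary system, which is quadratic in $d$. The next construction shows that a quadratic delay does occur.

**Theorem 5.3 (The quadratic bound is optimal).** *For every $k\ge1$, there is a normalized transducer with $4k+4$ states, two source symbols and three target symbols whose shortest target with an infinite decomposition has length $k^2+k+1$.*

*Proof.* Let $\mathcal X=\{+1,-1\}$ and $\mathcal Y=\{\mathtt b,+1,-1\}$. The transducer keeps a sign register, initially $+1$, and runs the following procedure.

1. Repeat $k$ times: skip one input symbol with probability $1/3$.
2. Toss a fair coin. On tails, go to step 3. On heads, emit $\mathtt b^k$, then skip $i\ge0$ symbols with probability $2^{-i-1}$, flipping the register at each skip, and repeat step 2.
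3. Emit the next input symbol times the register. If the input has run out, emit a fair random sign.

Skips past the end of the input do nothing.

*States.* Step 1 uses $k$ states. Step 2 uses $k+1$ states for each value of the register. One accepting sink scans whatever input remains after step 3.

To handle the end of the input, add a component that scans nothing. It consists of a cycle of $k$ states, which emits the remaining copies of $\mathtt b^k$, and an accepting state entered by emitting a fair sign. Each attempt to scan has an alternative, of the same total weight, that guesses that the input has ended and moves into this component. Only correct guesses lie on accepting paths. The transducer is therefore normalized, and it has $4k+4$ states.

*Cover functions.* The number $J$ of heads is independent of the input, with $\Pr[J=j]=2^{-j-1}$. Hence $g_{\mathtt b^n}$ is constant for every $n$. As in Example 2, the expected final sign given $J=j$ is $\sum_{i<|x|}c_{j,i}x_{i+1}$, where
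$$\sum_ic_{j,i}z^i=\Bigl(\frac{2+z}3\Bigr)^k\Bigl(\frac1{2+z}\Bigr)^j=3^{-k}(2+z)^{k-j}.\tag{2}$$
For $\eta\in\{+1,-1\}$, it follows that
$$g_{\mathtt b^{kj}\eta}(x)=2^{-j-2}\Bigl(1+\eta\sum_{i<|x|}c_{j,i}x_{i+1}\Bigr).$$
All remaining cover functions vanish. The target $\mathtt b^{kj}\eta$ has a finite decomposition exactly when Eq. (2) is a polynomial, that is, when $j\le k$. The first failure has length $k(k+1)+1$. ∎

## 6 Algorithms

We use the following theorem of Arvind et al. (2024): *for each fixed number of tapes, equivalence of multitape automata with rational weights is decidable in deterministic polynomial time.* In particular, one can test whether a signed transducer computes zero. The earlier algorithm of Worrell (2013) uses randomized polynomial time.

**Theorem 6.1.** *Whether every target of a given stochastic transducer has a finite decomposition is decidable in polynomial time.*

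*Proof.* Let $e=2d^2$. Build the transducer for $\Delta$, and use two counters to restrict it to pairs with $|y|\le e$ and $|x|\ge d(e+1)$. The result has polynomial size. If it computes zero, condition (b) of Theorem 5.2 holds. Otherwise, condition (c) fails. ∎

**Theorem 6.2.** *Whether every target of a given normalized transducer is approximable is decidable in polynomial space. Moreover, if the transducer has description length $n$ and $y$ is approximable, then for $0<\delta\le1$,*
$$\ell_y(\delta)\le2^{2^{\mathrm{poly}(n+|y|)}}\log(2/\delta).$$

Proof: See Appendix B.

Averaging $g_y$ over $O(\delta^{-2})$ source samples, each truncated to length $\ell_y(\delta/2)$, estimates $\overrightarrow q(y)$ within $\delta$ with probability at least $2/3$. For a fixed error, a doubly exponential number of calls therefore suffices.

## 7 Lower Bounds

**Normalized transducers.** Both parts of Theorem 6.2 are tight, the second up to the polynomial in the exponent.

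**Theorem 7.1.** *Deciding whether every target of a normalized transducer is approximable is PSPACE-hard. Moreover, for each $n\ge2$ there is a normalized transducer of size $\mathrm{poly}(n)$ with these properties:*

1. *Every target is approximable.*
2. *For some target symbol $\mathtt b$, any randomized algorithm that estimates $\overrightarrow q(\mathtt b)$ within $1/5$, with probability at least $2/3$ on every source, needs at least $2^{2^n-3}$ calls.*

*Proof.* Both claims use a transducer that checks a computation at random places.

*The checker.* Let $S$ be a partial map from $\{0,1\}^n$ to itself, given by a circuit. A *block* lists a vertex $v\in\{0,1\}^n$ and a claimed value for each gate. There is a CNF formula on two blocks, with polynomially many clauses, saying that the first block's gate values are correct, that $S(v)$ is defined, and that the second block's vertex is $S(v)$. Let $\kappa$ be its number of clauses.

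The checker reads strings over $\{0,1,!\}$ and cuts them into blocks. For each pair of consecutive blocks, it evaluates an independent, uniformly chosen clause. It emits $\mathtt b$ at the first violated clause or the first $!$, and emits nothing else. It stores a position within a block, two clauses and two truth values. It is thus normalized and has polynomial size.

Only $g_{\mathtt b}$ can be nonconstant. This function never decreases under extension, and $g_{\mathtt b}(x\,!)=1$. So all targets are approximable exactly when $g_{\mathtt b}(x)\to1$ as $|x|\to\infty$.

*Hardness.* If $S$ has a cycle, following it gives arbitrarily long inputs with $g_{\mathtt b}=0$. Otherwise, every run of $2^n$ consecutive pairs contains a pair that violates the formula. Each violating pair is detected with probability at least $1/\kappa$, so $g_{\mathtt b}(x)\to1$.

It is PSPACE-hard to decide whether $S$ has a cycle. Given a deterministic polynomial-space machine and its input, let a vertex hold a configuration and a clock large enough to count all configurations. Let $S$ send accepting configurations to the initial configuration with clock zero. Elsewhere it advances both the machine and the clock, and it is undefined on rejection, overflow or malformed vertices. A cycle must reset the clock, so one exists exactly when the machine accepts. PSPACE is closed under complement, which proves the first claim.

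*Slow approximation.* Take $S(v)=v+1\bmod2^n$ and add a flag, initially lowered. After a block with vertex $0$, the checker emits $\mathtt b$ if the flag is raised and it has not yet emitted, and then raises the flag. After any other block, it lowers the flag with probability $1/2$.

Any $2^{n+1}$ consecutive blocks contain a violating pair or two zero blocks at distance $2^n$. Whatever happened earlier, a checker that is still silent therefore emits during these blocks with probability at least $\min(1/\kappa,2^{1-2^n})$. Hence all targets are approximable.

Let $x$ consist of $r=2^{2^n-3}$ correct rounds of the counter. Then $g_{\mathtt b}(x)\le r\,2^{1-2^n}=1/4$ and $|x|\ge3r$. Let $p_0$ be the point mass at $x$. For $1\le j\le|x|$, let $p_j$ put mass $1/4$ on $x$ and mass $3/4$ on $x_{<j}\,!$.

The desired probability is at most $1/4$ under $p_0$ and at least $3/4$ under $p_j$. These sources differ only in their answer to the call at $x_{<j}$. On $p_0$, a correct algorithm must therefore make that call with probability at least $1/3$. Summing over $j$ gives at least $|x|/3\ge r$ calls in expectation. ∎

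**Beyond normalized transducers.** Two short reductions complete the table in §1.

**Proposition 7.2.** *It is undecidable whether every target of a stochastic transducer is approximable.*

*Proof.* Given a probabilistic automaton with rational transition probabilities, it is undecidable whether some word $w$ has acceptance probability $P(w)>1/2$ (see Rote, 2024). Add input symbols $\#$ and $!$, and let the only outputs be $0$ and $1$.

Set $W(x,0)=|x|+1$. If $x$ contains $!$, set $W(x,1)=0$. Otherwise, write $x=w_1\#\cdots w_r\#w$ with no further occurrences of $\#$, and set $W(x,1)=\prod_{i\le r}2P(w_i)$. A nonnegative transducer computes these weights: at each $\#$, it restarts the automaton from an accepting state with weight $2$.

If $P\le1/2$ everywhere, then $g_1(x)\le1/(|x|+1)$ and $g_0=1-g_1$, so every target is approximable. If $P(w)>1/2$, then $g_1((w\#)^r)\to1$, whereas $g_1((w\#)^r\,!)=0$. ∎

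One could instead drop the weights and define the precover of $y$ under a relation $R$ as $\{x:(x,yy')\in R\text{ for some }y'\}$. Its decomposition is that of its indicator function.

**Proposition 7.3.** *It is undecidable whether all precovers of a rational relation have finite decompositions.*

*Proof.* It is undecidable whether a rational relation $R_0\subseteq\Sigma^*\times\Omega^*$ contains every pair (Berstel, 1979, Theorem III.8.4). Add an input symbol $\mathtt c$ and an output symbol $!$, and let $\pi$ erase $\mathtt c$. Let $R$ contain every pair $(x,v)$ with $v\in\Omega^*$. Let it also contain $(x,v\,!)$ whenever $|x|$ is even or $(\pi(x),v)\in R_0$. This relation is rational.

If $R_0$ contains every pair, each precover is empty or contains every input. If $(w,v)\notin R_0$, membership of $w\mathtt c^j$ in the precover of $v\,!$ alternates with $j$, so that decomposition is infinite. ∎

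## 8 Conclusion

The quotient–remainder decomposition extends to stochastic transducers, where its finiteness characterizes exact computation with boundedly many calls. For normalized transducers, cancellation can hide an infinite decomposition for quadratically many target symbols and no longer. Exactness can consequently be certified in polynomial time, before any source model is chosen. Certifying approximability is PSPACE-complete for normalized transducers and undecidable for general stochastic ones.

## A Proofs for Finiteness Conditions

### A.1 The Increment Transducer

*Proof of Lemma 5.1.* Delete all states that lie on no accepting path of positive weight. Let $E=\sum_bT_{\varepsilon,b}$. For states $i$ and $j$, fix an initial path to $i$ scanning $u$ and a final path from $j$ scanning $v$. Then $Z(uv)$ is at least a positive multiple of $\sum_n(E^n)_{ij}$. Hence $\sum_nE^n$ converges, to $(I-E)^{-1}$. Put
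$$N_a=(I-E)^{-1}\sum_{b\in\mathcal Y\cup\{\varepsilon\}}T_{a,b},\qquad\beta'=(I-E)^{-1}\beta.$$
The one-tape automaton $(\alpha,(N_a)_a,\beta')$ computes $Z$.

Next consider $V(x,y)=Z(x)g_y(x)$. Cut each path whose output begins with $y$ just after it emits the last symbol of $y$, or at its start if $y=\varepsilon$. This gives a transducer for $V$ with two copies of the states:

- The first copy has the original arcs and no final weights.
- The second has arcs $a{:}\varepsilon$ with matrices $N_a$, and final vector $\beta'$.
- Each emitting arc of the first copy has a duplicate that ends in the second.
- The initial vector is $(\alpha,\alpha)$.

For a function $F$ computed by a transducer, define $F^-(xa,y)=F(x,y)$ and $F^-(\varepsilon,y)=0$. Computing $F^-$ takes one additional state, which becomes the only final state. Each old state enters it by arcs $a{:}\varepsilon$ carrying that state's former final weight.

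In the normalized case, $\Delta=V-V^-$. Keep the old final weights and give the additional state final weight $-1$. This uses $2s+1$ states.

In general, $\Delta=Z^-V-ZV^-$. The pointwise product of a transducer and a one-tape automaton is computed on pairs of states, with the automaton standing still on $\varepsilon$-input arcs. This uses $(s+1)2s+s(2s+1)=4s^2+3s$ states. ∎

### A.2 A Bound on Cancellation

Let $D$ be a division ring and $t$ a central indeterminate. Write $O=D[[t]]$ for the power series ring and $\mathbb F=D((t))$ for the division ring of Laurent series. Scalars act on the left. For a function $f$ on $\Sigma^*$, define its **shifts** by $(\sigma_uf)(x)=f(ux)$.

Consider a function $h:\Sigma^*\to O$ of the form
$$h(a_1\cdots a_m)=\alpha\,GA_{a_1}G\cdots A_{a_m}G\,\beta,\qquad G=(I-tB)^{-1},\quad A_a=A_a^0+tA_a^1,\tag{3}$$
where $\alpha,\beta,B,A_a^0,A_a^1$ have entries in $D$ and dimension $d$. Let $\mathcal H$ be the $\mathbb F$-span of the shifts of $h$. Let $L$ be the set of functions in $\mathcal H$ whose values all lie in $O$. Both are closed under shifts. An element of $\mathcal H$ lies in $tL$ exactly when all its values lie in $tO$.

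**Lemma A.1.** *Let $e=2d^2$ if $|\Sigma|=1$, and let $e=2d^3$ otherwise. Then $\dim_{\mathbb F}\mathcal H\le d$, and*
$$t^eL\subseteq\sum_uO\,\sigma_uh.$$

*Proof.* Every shift of $h$ is a combination of the $d$ coordinates of $a_1\cdots a_m\mapsto GA_{a_1}\cdots A_{a_m}G\beta$. Hence $r:=\dim\mathcal H\le d$. The case $r=0$ is trivial, so assume $r>0$.

*Step 1: an invertible matrix indexed by short strings.* The spans of $\{\sigma_uh:|u|\le j\}$ grow strictly until they are closed under shifts. So $\mathcal H$ has a basis $\sigma_{u_1}h,\dots,\sigma_{u_r}h$ with every $|u_i|<r$.

Let $\mathcal K_j$ be the subspace of $\mathcal H$ that vanishes on all strings shorter than $j$. Then
$$\mathcal K_{j+1}=\{f\in\mathcal H:f(\varepsilon)=0\text{ and }\sigma_af\in\mathcal K_j\text{ for all }a\}.$$
This chain decreases strictly until it stabilizes, and its intersection is zero. Thus $\mathcal K_r=0$, so the matrix $(h(u_iv))_{i,\,|v|<r}$ has independent rows. Choose $v_1,\dots,v_r$, each shorter than $r$, so that $H=(h(u_iv_j))_{ij}$ is invertible over $\mathbb F$.

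*Step 2: a linear system for $H$.* Form a tree on the suffixes of the $u_i$, with an edge labeled $a$ from $aw$ to $w$. Form another on the prefixes of the $v_j$, with an edge labeled $a$ from $w$ to $wa$. Identify their roots. The resulting graph is acyclic. It has exactly one path from $u_i$ to $v_j$, and that path spells $u_iv_j$. It has at most $2d^2$ vertices, and at most $2d$ if $|\Sigma|=1$.

Give each vertex a block of $d$ coordinates, for a total of $e'\le e$. Let $\Gamma_0+t\Gamma_1$ have the block $tB$ at each vertex and the block $A_a$ along each edge labeled $a$. Let row $i$ of $\Phi$ hold $\alpha$ at the vertex $u_i$, and let column $j$ of $\Psi_0$ hold $\beta$ at the vertex $v_j$. By Eq. (3),
$$H=\Phi(I-\Gamma_0-t\Gamma_1)^{-1}\Psi_0.$$
The matrix $\Gamma_0$ is nilpotent. With $\Lambda=(I-\Gamma_0)^{-1}\Gamma_1$ and $\Psi=(I-\Gamma_0)^{-1}\Psi_0$, we obtain
$$H=\sum_{n\ge0}t^n\,\Phi\Lambda^n\Psi.$$

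*Step 3: bounding the delay.* We claim that no row vector $\lambda=\sum_n\lambda_nt^n\in O^r$ with $\lambda_0\ne0$ satisfies $\lambda H\equiv0\pmod{t^{e+1}}$.

The coefficient of $t^n$ in $\lambda H$ is $\xi_n\Psi$, where
$$\xi_0=\lambda_0\Phi,\qquad\xi_n=\xi_{n-1}\Lambda+\lambda_n\Phi.$$
Define left subspaces of $D^{e'}$ by $\mathcal V_0=D^{e'}$ and
$$\mathcal V_{j+1}=\{\xi:\text{some }\mu\in D^r\text{ has }\xi\Lambda+\mu\Phi\in\mathcal V_j\text{ and }(\xi\Lambda+\mu\Phi)\Psi=0\}.$$
These subspaces decrease, and each determines the next. By dimension, $\mathcal V_e=\mathcal V_{e+1}$.

Suppose the first $e+1$ coefficients of $\lambda H$ vanish. Then $\xi_0\Psi=0$ and $\xi_0\in\mathcal V_e$. Since $\mathcal V_e=\mathcal V_{e+1}$, we can choose $\lambda'_1,\lambda'_2,\dots$ successively so that the state stays in $\mathcal V_e$ and every coefficient vanishes. Taking $\lambda'_0=\lambda_0$ gives a nonzero $\lambda'$ with $\lambda'H=0$. This contradicts invertibility and proves the claim.

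*Step 4: conclusion.* Let $f\in L$ be nonzero, and write $f=\sum_ic_i\sigma_{u_i}h$. Write the row $(c_i)_i$ as $t^{-m}\lambda$, with $m\in\mathbb Z$, $\lambda\in O^r$ and $\lambda_0\ne0$. Then $t^{-m}\lambda H=(f(v_j))_j\in O^r$. Step 3 forces $m\le e$, so every $t^ec_i$ lies in $O$. ∎

### A.3 Finite Decompositions

We use the Mal'cev–Neumann theorem (Neumann, 1949): the real group algebra of an ordered group embeds in a division ring in which $\mathbb R$ is central. A direct product of two free groups is orderable. Following Harju and Karhumäki (1991), we may therefore take $D$ to contain the monoid algebra $\mathbb R[\mathcal X^*\times\mathcal Y^*]$. We write its monomials as $[x,y]$.

*Proof of Theorem 5.2, first part.* The implications (c)⇒(a)⇒(b) are immediate. Assume (b).

Take a one-letter alphabet $\Sigma$, identify its strings with their lengths, and write $\sigma$ for the one-step shift. Define
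$$h(m)=\sum_{|x|=m}\sum_y\Delta(x,y)\,[x,y]\,t^{|y|}.$$
Let $T_{a,b}$ now denote the matrices of the transducer in Lemma 5.1. Then $h$ has the form of Eq. (3), with
$$B=\sum_bT_{\varepsilon,b}[\varepsilon,b],\qquad A^0=\sum_aT_{a,\varepsilon}[a,\varepsilon],\qquad A^1=\sum_{a,b}T_{a,b}[a,b],$$
where $a$ and $b$ range over $\mathcal X$ and $\mathcal Y$.

Let $e=2d^2$. There are finitely many targets of length at most $e$. By (b), some $m_0$ therefore satisfies $h(m)\in t^{e+1}O$ for all $m\ge m_0$. Every $O$-combination of shifts of $h$ has the same property. Lemma A.1 then gives $f(m)\in tO$ for all $f\in L$ and $m\ge m_0$. In other words,
$$\sigma^{m_0}L\subseteq tL.$$

The $D$-vector space $L/tL$ has dimension at most $d$. To see this, note that any $d+1$ elements of $L$ satisfy a nontrivial $\mathbb F$-linear relation. Scale it so that its coefficients lie in $O$ but not all in $tO$, and reduce modulo $t$.

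The shift acts linearly and nilpotently on this space, so $\sigma^dL\subseteq tL$. Iterating gives $\sigma^{d(n+1)}h\in t^{n+1}L$ for every $n$. The monomials $[x,y]$ are linearly independent over $\mathbb R$, so (c) follows. ∎

### A.4 Approximability

Assume that the transducer is normalized, and write $\Delta_y=\Delta(\cdot,y)$. Tracking the position in $y$ turns the transducer for $\Delta$ into a one-tape weighted automaton for $\Delta_y$. Hence the shifts of $\Delta_y$ span a finite-dimensional real space $U_y$. All limits below are as $|x|\to\infty$.

**Lemma A.2.** *The following are equivalent: (i) $y$ is approximable; (ii) $\Delta_y(x)\to0$; (iii) $\sigma_x\to0$ as an operator on $U_y$.*

*Proof.* Clearly (i) implies (ii). Under (ii), $\sigma_xf\to0$ pointwise for every $f\in U_y$. Pointwise and norm convergence agree in finite dimension, which gives (iii).

Under (iii), submultiplicativity gives $|\Delta_y(x)|\le C\theta^{|x|}$ for some $C$ and some $\theta<1$. Summing increments bounds $|g_y(xz)-g_y(x)|$ by $C\theta^{|x|+1}/(1-\theta)$, which gives (i). ∎

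*Proof of Theorem 5.2, second part.* Assume that all targets of length at most $2d^3$ are approximable. Take $\Sigma=\mathcal X$ and
$$h(x)=\sum_y\Delta(x,y)\,[\varepsilon,y]\,t^{|y|}.$$
This has the form of Eq. (3), with $B$ as before, $A_a^0=T_{a,\varepsilon}$ and $A_a^1=\sum_bT_{a,b}[\varepsilon,b]$. Let $e\le2d^3$ be as in Lemma A.1, and let $U=\sum_{|y|\le e}U_y$. This space is finite-dimensional and closed under shifts, and $\sigma_x\to0$ on it.

Let $\mathcal A$ be the algebra of formal real combinations of shifts. Let $\mathcal I$ be the two-sided ideal of those that annihilate $U$. For $\varphi\in\mathcal I$, every $\varphi\sigma_uh$ takes values in $t^{e+1}O$. The operator $\varphi$ is $\mathbb F$-linear because $\mathbb R$ is central, so Lemma A.1 gives $\varphi L\subseteq tL$. All shifts of $h$ lie in $L$. Comparing coefficients, we conclude that
$$\mathcal I^{|y|+1}U_y=0\qquad\text{for every target }y.$$

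Fix $y$, and choose a basis adapted to the chain of invariant subspaces
$$U_y\supseteq\mathcal IU_y\supseteq\cdots\supseteq\mathcal I^{|y|+1}U_y=0.$$
The shifts are block triangular in this basis. The action on each successive quotient factors through $\mathcal A/\mathcal I$. Each diagonal block of $\sigma_x$ is therefore a fixed linear function of $\sigma_x|_U$, and it tends to zero.

Choose $m\ge1$ so that all diagonal blocks have Euclidean operator norm at most $1/2$ when $|x|=m$. Rescale the basis, block by block, so that the off-diagonal parts of these finitely many matrices have norm at most $1/4$. Every such $\sigma_x$ now has norm at most $3/4$. Hence $\sigma_x\to0$ on $U_y$, and $y$ is approximable by Lemma A.2. ∎

## B Deciding Approximability

*Proof of Theorem 6.2.* First fix a target $y$. Take the product of the transducer with the complete DFA for $y\mathcal Y^*$, and sum out the outputs as in §A.1. This gives a nonnegative one-tape automaton with $m\le s(|y|+2)$ states, initial vector $\alpha$, matrices $M_a$, and two final vectors $0\le\gamma\le\omega$. Writing $M_x$ for the product along $x$, we have
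$$\alpha M_x\omega=1,\qquad\alpha M_x\gamma=g_y(x).$$
Delete every state from which no state with positive $\omega$-weight is reachable.

**An invariant norm.** Define
$$\mathcal U=\operatorname{span}\{\alpha M_x\},\qquad\mathcal U_+=\{v\in\mathcal U:v\ge0\},\qquad\mathcal N=\{v\in\mathcal U:vM_z\gamma\text{ is independent of }z\}.$$
All three sets are preserved by each $M_a$, and $\mathcal U=\mathcal U_+-\mathcal U_+$. Bases of $\mathcal U$ and $\mathcal N$ are computable in polynomial time by the usual forward and backward span computations.

Let $\mu(v)=v\omega$. On $\mathcal U$ we have $\mu(vM_z)=\mu(v)$, since this holds on a spanning set. Each state $i$ has some $z$ with $(M_z\omega)_i>0$, so $v_i\le\mu(v)/(M_z\omega)_i$ on $\mathcal U_+$. Thus $\mu$ is positive on $\mathcal U_+\setminus\{0\}$, and $\Pi=\{v\in\mathcal U_+:\mu(v)=1\}$ is a bounded polytope.

The linear program
$$\|v\|=\min\{\mu(u)+\mu(w):u,w\in\mathcal U_+,\ u-w-v\in\mathcal N\}$$
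therefore defines a norm on $\mathcal U/\mathcal N$, and no $M_a$ increases it. For $u\in\mathcal U_+$, every value $uM_z\gamma$ lies in $[0,\mu(u)]$. It follows that
$$|g_y(xz)-g_y(x)|\le\|\alpha M_x\|.\tag{4}$$

So $y$ is approximable if $M_x\to0$ on $\mathcal U/\mathcal N$. The converse also holds. The functionals $v\mapsto v(M_{za}-M_z)\gamma$ separate the points of $\mathcal U/\mathcal N$. Their values at $\alpha M_{x'}M_x$ are $\Delta_y(x'xza)$, which tend to zero as $|x|\to\infty$ when $y$ is approximable.

**Tight pairs.** Call $(u,w)\in\mathcal U_+^2$ *tight* if $\|u-w\|=\mu(u)+\mu(w)$. A pair fails to be tight exactly when there are $u',w'\in\mathcal U$ such that

- $u'-w'\in\mathcal N$ and $\mu(u')+\mu(w')\le-1$;
- $u'$ is nonnegative outside the support of $u$, and $w'$ is nonnegative outside the support of $w$.

In one direction, subtract $(u,w)$ from a cheaper pair and rescale. In the other, add a small multiple of $(u',w')$ to $(u,w)$. Tightness thus depends only on the two supports, and linear programming decides it.

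We claim that $y$ fails to be approximable if and only if
$$(uM_x,wM_x)\text{ is tight for some nonzero pair }(u,w)\in\mathcal U_+^2\text{ and some }x\text{ with }|x|=4^m.\tag{5}$$

Suppose (5) holds. Mass is preserved and the norm cannot increase, so the pairs at all prefixes of $x$ are tight. Two of them have the same supports. The next supports depend only on the current supports and the next symbol. Repeating the intervening factor therefore gives arbitrarily long $x'$ with $\|(u-w)M_{x'}\|=\mu(u)+\mu(w)>0$. So $y$ is not approximable.

Suppose (5) fails. For $v\notin\mathcal N$, take a pair attaining $\|v\|$. Its image is not tight, so $\|vM_x\|<\|v\|$ whenever $|x|=4^m$. By compactness, the largest operator norm $\theta$ of these finitely many $M_x$ is less than one. So $y$ is approximable.

**The algorithm.** To certify that some target is not approximable, guess $y$ with $|y|\le2d^3$, which suffices by Theorem 5.2. Guess two supports, not both empty, and check by linear programming that elements of $\mathcal U_+$ realize them. Then guess $x$ symbol by symbol, storing only the current supports and a binary counter. Finally, check tightness. This uses nondeterministic polynomial space, so Savitch's theorem places the problem in PSPACE.

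**The lookahead bound.** Suppose $y$ is approximable. The unit ball of the norm is the image of $\operatorname{conv}(\Pi\cup-\Pi)$. Hence $\theta=\|vM_x\|$ for some vertex $v$ of $\Pi$ and some $x$ of length $4^m$. This is the value of a linear program of bit length $2^{\mathrm{poly}(n+|y|)}$. Since $\theta<1$, it follows that
$$1-\theta\ge2^{-2^{\mathrm{poly}(n+|y|)}}.$$
We have $\|\alpha\|\le1$, so the right side of Eq. (4) is at most $\theta^{\lfloor|x|/4^m\rfloor}$. The stated bound follows. ∎

## C Related Work

The decomposition and the question about stochastic maps come from Snæbjarnarson et al. (2026a). Snæbjarnarson et al. (2026b) obtain unbiased estimates that halt almost surely, even for infinite decompositions. This is consistent with Proposition 4.1, which asks for one bound on the number of calls across all sources.

For functions, finite decomposition is a continuity property. Related continuity problems for functional transducers are decided by Cadilhac et al. (2020) and Dave et al. (2022). Kari et al. (2009) connect continuity of a single one-tape weighted automaton to stability of matrix products. Our problem involves infinitely many such automata, one for each target. Regulated rational transductions (Salomaa and Soittola, 1978) ensure finite sums through a condition on the representation. Theorem 5.2 tests the represented function, allowing for cancellation. We know of no earlier bound on the length of the first failing target for weighted transducers.

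Several tools are borrowed. The division-ring embedding is that of Harju and Karhumäki (1991), and the zero test is that of Arvind et al. (2024). Step 3 of Lemma A.1 is a division-ring version of the bound of Sain and Massey (1969) on the delay of an inverse linear system. Appendix B adapts the face-repetition argument for polytope norms (Lagarias and Wang, 1995; Chevalier et al., 2014), using supports to represent faces in polynomial space. The checker in Theorem 7.1 follows the idea of verifying a long computation by random local tests, familiar from space-bounded interactive proofs (Condon and Lipton, 1989).

## D Limitations

**Sharpness.** The quadratic threshold is tight, up to a constant, for finite decompositions of normalized transducers. We do not know whether the $O(s^4)$ threshold for general stochastic transducers is tight. The same is true of the $O(s^3)$ threshold for approximability.

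**Cost.** A finite decomposition may contain exponentially many strings. Theorem 6.1 certifies that exact evaluation terminates, without making that evaluation fast.

**Sources.** The lower bounds on calls concern unrestricted black-box sources. A length bound or other structure in the source can make estimation easier.

**Error.** Approximability refers to additive error in prefix probabilities. It does not by itself give accurate conditional probabilities after rare targets.
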